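# Recursive stochastic differential games with generators non-Lipschitzian in $Z$ and viscosity solutions of Hamilton–Jacobi–Bellman–Isaacs equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-player zero-sum stochastic differential game whose cost solves a backward stochastic differential equation (BSDE). The generator is continuous, monotonic in $y$, and of at most quadratic growth in $z$, with no convexity. We prove the dynamic programming principle and identify the value function with the unique viscosity solution, in the growth class of the data, of the Hamilton–Jacobi–Bellman–Isaacs equation in two cases.

In the first case, the diffusion may degenerate arbitrarily, the data may grow polynomially, and the generator satisfies weighted growth and continuity conditions. This contains the theorem of Wang and Xing and settles the $Z$-dependent case that they left open. In the second case, the data are bounded, the diffusion is bounded and isotropic but may vanish, and only uniform continuity on bounded sets of $(y,z)$ is required. The BSDE can then have several solutions, yet every choice among them gives the same value. Three examples show that the main restrictions cannot simply be dropped.

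*2020 Mathematics Subject Classification:* 49N70, 49L25, 60H10.

*Key words:* backward stochastic differential equation; dynamic programming principle; quadratic growth; stochastic differential game; viscosity solution.

## 1. Introduction

Evans and Souganidis [7] characterized the values of zero-sum differential games as viscosity solutions. Fleming and Souganidis [8] did the same for stochastic differential games (SDGs). Buckdahn and Li [4] allowed the cost to be the solution of a BSDE with Lipschitzian generator $g(t,x,y,z,u,v)$. They obtained the dynamic programming principle (DPP) and the unique solvability of the Hamilton–Jacobi–Bellman–Isaacs (HJBI) equation.

The Lipschitzian condition of Pardoux and Peng [13] excludes many recursive utilities [6], as well as risk-sensitive criteria. For one controller, Pu and Zhang [15] treated generators that are monotonic with polynomial growth in $y$ and free of $z$. Zhuo, Dong and Pu [19] admitted uniformly continuous dependence on $z$, and Wu and Zhang [18] recently added jumps. For games, Wang and Xing [17] proved the viscosity characterization for monotonic generators of polynomial growth that are free of $z$. They left the $z$-dependent case open.

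In another direction, Kobylanski [12] treated quadratic growth in $z$, and Hamadène, Rotenstein and Zălinescu [9] carried her method to games with obstacles. Their uniqueness theorems require bounded data and bounds on the derivatives of $g$.

In this paper we keep the monotonicity in $y$ but impose no growth rate in $y$. The data are continuous and bounded by a multiple of $\varrho(x)=(1+|x|^2)^{m/2}$, where $m\ge0$. When $m>0$ we add a one-sided growth condition, which is automatic for linear growth in $z$. We prove the viscosity characterization and the DPP (Theorems 3.2 and 3.3) in two cases, stated fully in Hypothesis 2.3.

* **(A)** The diffusion $\sigma$ is any Lipschitzian one. For each $\delta>0$, the increment of $g$ from $z$ to $z'$ is at most $\delta+K_\delta\big(1+(|z|+|z'|)/\varrho\big)|z-z'|$. Also, $g/(1+|z|^2)$ is continuous in $(x,y)$ uniformly in $z$. This covers uniformly continuous dependence on $z$. For $m=0$ it covers generators such as $-y^3+z_1^2-z_2^2+\sqrt{|\sin|z|^2|}$.
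* **(B)** Here $m=0$, $\sigma$ is bounded and $\sigma\sigma^T\ge\kappa_0|\sigma|^2I$. The last inequality holds for every scalar state, and it allows $\sigma$ to vanish. The generator has quadratic growth, and the data are uniformly continuous for bounded $(y,z)$. *The modulus of continuity may deteriorate arbitrarily fast as $|z|\to\infty$.*

For linear growth in $z$, uniqueness extends to the class $\Gamma$ used in [17] (Theorem 4.1). Thus case (A) contains the main theorem of [17] and answers its open question. We do not treat jumps, obstacles, or the small quadratic term in $\partial_yg$ allowed in [9, 12].

The main difficulty is that the argument of [17] needs approximate costs to converge uniformly in the controls, whereas in case (B) the cost need not even be unique. We instead trap all possible costs between those of two sequences of Lipschitzian games, and close the gap by a comparison theorem for semicontinuous solutions. In case (B) that theorem rests on the penalty $\eta\log(1+|x-x'|/\rho)$. Its concavity produces a term of order $-|z|^2/\eta$, which absorbs any oscillation of $g$ at large $z$, however small $\sigma$ is.

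Several tools are borrowed. Changes of unknown for quadratic equations come from [2, 12], and exponential transformation followed by approximation from [9, 12]. Trading uniform continuity for a Lipschitzian bound plus $\delta$ appears in [11]. Concave penalties are due to Ishii and Lions [10], who used them for uniformly elliptic equations; see [14] for their link with coupling by reflection. Deducing the DPP from comparison is in the spirit of Sîrbu [16].

We also examine sharpness. If the factor $1+|z|+|z'|$ in (A) is multiplied by any nondecreasing unbounded function, the BSDE can have two bounded solutions. If it is raised to any power greater than one, the HJBI equation can have two bounded continuous solutions.

Section 2 contains the setting and preliminary results. Section 3 proves the comparison theorem, the viscosity characterization and the DPP. Section 4 enlarges the uniqueness class, and Section 5 presents the examples.

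## 2. Preliminaries

Let $B$ be the $d$-dimensional coordinate Brownian motion on the Wiener space, with augmented filtration $(\mathcal F_s)_{s\le T}$. We use the following notation.

* $\mathbb U,\mathbb V$ are compact metric spaces. $\mathcal U_{t,T},\mathcal V_{t,T}$ are the progressively measurable processes on $[t,T]$ with values in them.
* $|\sigma|$ is the Frobenius norm, and $L\phi=\frac12\operatorname{Tr}(\sigma\sigma^TD^2\phi)+b\cdot D\phi$.
* $\varrho(x)=(1+|x|^2)^{m/2}$ for a fixed $m\ge0$, and $\ell(x)=\log(1+|x|^2)$.
* A function is $O(\varrho)$ if its quotient by $\varrho$ is bounded.
* $\Gamma$ is the set of continuous $W$ such that, for some $\Upsilon>0$, $We^{-\Upsilon(\ell/2)^2}\to0$ as $|x|\to\infty$, uniformly in $t$.

We often omit the arguments $(t,x,u,v)$. The constant $C$ may change from line to line.

For $u\in\mathcal U_{t,T}$ and $v\in\mathcal V_{t,T}$, consider
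$$dX_s=b(s,X_s,u_s,v_s)\,ds+\sigma(s,X_s,u_s,v_s)\,dB_s,\qquad X_t=x\in\mathbb R^n,\tag{1}$$
$$Y_s=h(X_T)+\int_s^Tg(r,X_r,Y_r,Z_r,u_r,v_r)\,dr-\int_s^TZ_r\cdot dB_r.\tag{2}$$

**Hypothesis 2.1.** The functions $b,\sigma$ are continuous, and Lipschitzian in $x$ uniformly in $(t,u,v)$.

It follows that $a:=\sigma^TD\varrho/\varrho$, $c:=L\varrho/\varrho$, $\sigma^TD\ell$ and $L\ell$ are bounded.

**Hypothesis 2.2.** The functions $g,h$ are continuous, and for some constants $C,\theta$:

(i) $|h(x)|+|g(t,x,0,0,u,v)|\le C\varrho(x)$;

(ii) $(y-y')\big(g(y,z)-g(y',z)\big)\le\theta|y-y'|^2$;

(iii) $\operatorname{sgn}(y)\,g(y,ya)\le C(\varrho(x)+|y|)$.

If $m=0$, then $a=0$, and (iii) follows from (i) and (ii). For any $m$, it follows from (ii) and the linear growth condition
$$|g(t,x,0,z,u,v)|\le C(\varrho(x)+|z|).\tag{3}$$

**Hypothesis 2.3.** One of (A) and (B) holds.

**(A)** Both of the following conditions hold.

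(A1) For all $\delta,M>0$ there is $K$ such that, whenever $|y|\le M\varrho(x)$,
$$|g(y,z)-g(y,z')|\le\delta+K\Big(1+\frac{|z|+|z'|}{\varrho(x)}\Big)|z-z'|.$$

(A2) On bounded sets of $(x,y)$, the function $g/(1+|z|^2)$ is uniformly continuous in $(x,y)$, uniformly in $(t,z,u,v)$.

**(B)** We have $m=0$, $h$ is uniformly continuous, $\sigma$ is bounded, and $\sigma\sigma^T\ge\kappa_0|\sigma|^2I$ for some $\kappa_0>0$. For every $R$:

* $|g|\le C_R(1+|z|^2)$ when $|y|\le R$;
* on $\{|y|,|z|\le R\}$, $g$ is uniformly continuous in $(x,z)$, uniformly in the other variables.

**Remark 2.1.** Condition (A1) holds if $g$ is uniformly continuous in $z$, uniformly in the other variables. Condition (A2) holds if $g=o(|z|^2)$ locally uniformly in $(x,y)$. Hence the hypotheses of [17], *with dependence on $z$ allowed*, imply Hypothesis 2.2, (A) and (3) with $m=1$.

A *solution* of (2) means a continuous adapted $Y$ with $Y/\varrho(X)$ bounded, together with a progressively measurable $Z$ such that $\int_t^T|Z_s|^2ds<\infty$ a.s. A *cost function* is any assignment $J(t,x;u,v)=Y_t$, where one solution is chosen for each $(t,x,u,v)$. No consistency between these choices is required.

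**Definition 2.1.** A map $\beta:\mathcal U_{t,T}\to\mathcal V_{t,T}$ is a nonanticipative strategy if, whenever two controls agree a.e. up to a stopping time, so do their images. These maps form $\mathcal B_{t,T}$. The set $\mathcal A_{t,T}$ of strategies $\alpha:\mathcal V_{t,T}\to\mathcal U_{t,T}$ is defined symmetrically.

The lower and upper value functions are
$$W(t,x)=\operatorname*{ess\,inf}_{\beta\in\mathcal B_{t,T}}\operatorname*{ess\,sup}_{u\in\mathcal U_{t,T}}J(t,x;u,\beta(u)),\qquad U(t,x)=\operatorname*{ess\,sup}_{\alpha\in\mathcal A_{t,T}}\operatorname*{ess\,inf}_{v\in\mathcal V_{t,T}}J(t,x;\alpha(v),v).$$
The lower HJBI equation is
$$\partial_tW+H^-(t,x,W,DW,D^2W)=0,\qquad W(T,\cdot)=h,\tag{4}$$
where
$$H^-(t,x,y,p,A)=\sup_{u\in\mathbb U}\inf_{v\in\mathbb V}\Big\{\tfrac12\operatorname{Tr}(\sigma\sigma^TA)+b\cdot p+g(t,x,y,\sigma^Tp,u,v)\Big\}.$$
The upper Hamiltonian $H^+$ has $\inf_v\sup_u$ instead. None of our arguments depends on this order, so we write them for $W$.

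**Definition 2.2.** An upper semicontinuous $V$ is a viscosity subsolution of (4) if $V(T,\cdot)\le h$ and
$$\partial_t\phi+H^-(t,x,V,D\phi,D^2\phi)\ge0$$
at every local maximum of $V-\phi$ in $(0,T)\times\mathbb R^n$, for every $\phi\in C^{1,2}$. Lower semicontinuous supersolutions are defined symmetrically. A viscosity solution is both.

We use two published results.

**Proposition 2.1** ([4]). *Suppose Hypothesis 2.1 applies, $h$ is Lipschitzian, and $g$ is continuous and uniformly Lipschitzian in $(x,y,z)$. Then $W$ is deterministic and is the unique viscosity solution of (4) in $\Gamma$. The same holds for $U$ with $H^+$.*

**Proposition 2.2** ([12, Theorem 2.3 and Proposition 2.4], [3, Lemma 3]). *Consider BSDEs with bounded terminal value and a progressively measurable generator that is continuous in $(y,z)$ and bounded by $C(1+|z|^2)$.*

*(a) There is a maximal bounded solution. It dominates every bounded solution of such an equation with smaller generator and smaller terminal value.*

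*(b) For a fixed generator, the limit of a monotone, uniformly bounded sequence of solutions is a solution with the limiting terminal value.*

We shall often change the unknown. Let $\Theta(t,x,y)$ be smooth with $\Theta_y>0$, and define $g^\Theta$ by
$$g^\Theta\big(\Theta,\ \Theta_yz+\sigma^TD_x\Theta\big)=\Theta_y\,g(y,z)-\partial_t\Theta-L\Theta-\tfrac12\Theta_{yy}|z|^2-z\cdot\sigma^TD_x\Theta_y.\tag{5}$$
By Itô's formula, $\Theta(s,X_s,Y_s)$ solves the BSDE with generator $g^\Theta$. Since $\Theta_y$ is positive and independent of the controls, the chain rule on test functions shows that $V\mapsto\Theta(t,x,V)$ maps viscosity sub- and supersolutions for $g$ to those for $g^\Theta$, and conversely. The map $\Theta(t,x,\cdot)$ also commutes with essential suprema and infima.

For $\Theta=y/\varrho$, the new generator is
$$f(s,q)=G(s,q+sa)+cs+a\cdot q,\qquad G(s,\zeta):=g(\varrho s,\varrho\zeta)/\varrho.\tag{6}$$
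The change $\Theta=e^{kt}y$ preserves all the hypotheses, condition (3) and the class $\Gamma$. For large $k$, it makes the monotonicity constant at most $-1$ and gives $\operatorname{sgn}(s)f(s,0)\le C-|s|$. In the proofs of Sections 2–4 we may therefore assume that, for some $M_0\ge1$,
$$\theta=-1,\qquad|h|\le M_0\varrho,\qquad\operatorname{sgn}(s)f(s,0)\le-2\quad\text{for }|s|\ge M_0.\tag{7}$$
Moreover, for each $M$ there is $K_M>0$ such that
$$|f(s,q)-f(s,0)|\le1+K_M|q|^2\qquad\text{for }|s|\le M.\tag{8}$$
In case (A), use (A1) with $\delta=1/2$ and Young's inequality. In case (B), use uniform continuity for small $|q|$ and quadratic growth for the remaining $q$.

**Proposition 2.3.** *Suppose Hypotheses 2.1–2.3 apply. Then (2) has a solution. Under the normalization (7), every solution satisfies $|Y|\le M_0\varrho(X)$.*

*Proof.* Let $(S,Q)$ be a solution for $f$ with $|S|\le M$, and put $K=K_M$. By (7) and (8), $f(S,Q)\le K|Q|^2$ on $\{S>M_0\}$. By Tanaka's formula, $(e^{2KS}-e^{2KM_0})^+$ is a bounded local submartingale. It vanishes at $T$, so $S\le M_0$. The lower bound is symmetric.

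For existence, let $\tau_k=\inf\{s\ge t:|X_s|\ge k\}\wedge T$. Truncate the argument $s$ of $f$ to $[-M_0,M_0]$, and set the generator to zero after $\tau_k$. Let $S^k$ be the maximal solution with terminal value $(h/\varrho)(X_T)$ on $\{\tau_k=T\}$ and $M_0$ elsewhere. The argument above gives $|S^k|\le M_0$.

The stopped process $S^{k+1}_{\cdot\wedge\tau_k}$ solves the $k$th equation with a smaller terminal value. Hence $S^{k+1}\le S^k$ on $[t,\tau_k]$. By Proposition 2.2(b), $S=\lim_kS^k$ solves the equation for $f$ on each $[t,\tau_j]$. Almost surely $\tau_j=T$ for large $j$, so $Y=\varrho(X)S$ solves (2). This is the localization procedure of [3]. ∎

## 3. Viscosity solution to HJBI equation and DPP

Subsection 3.1 compares semicontinuous sub- and supersolutions. Subsection 3.2 uses this comparison to identify the value function and derive the DPP.

### 3.1. Comparison theorem

For $\delta\in(0,1]$, put $g_\delta(t,x,y,z)=g(t,x,y+\delta(T-t),z)-\delta$. This is the generator for the unknown $y-\delta(T-t)$. By (7), $g_\delta\le g-\delta$.

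In case (A) we need a change of unknown that tolerates both the weight and arbitrary growth in $y$. We choose one whose derivative is smallest at $y=0$, so that the uncontrolled part of $g$ enters with a favorable sign.

**Lemma 3.1.** *Suppose Hypotheses 2.1, 2.2 and (A) apply. Fix $\delta\in(0,1]$ and $M\ge1$. There are a smooth $F$ with $F'>0$ and constants $\mu,c_0,K_0>0$ such that $\Theta=e^{\mu t}F(y/\varrho)$ satisfies*
$$g_\delta^\Theta(y_1,q+e)-g^\Theta(y_2,q)\le-c_0(y_1-y_2)(1+|q|^2)+K_0(1+|q|+|e|)|e|\tag{9}$$
*for all $(t,x,u,v)$, all $q,e\in\mathbb R^d$, and all $y_1>y_2$ in $e^{\mu t}F([-M,M])$. On this range, $g^\Theta/(1+|q|^2)$ is locally uniformly continuous in $x$, uniformly in the other variables.*

*Proof.* For $\lambda\ge1$ and $|s|\le M$, let
$$\Psi(s)=2-\frac{\cosh\lambda s}{\cosh\lambda M}\in[1,2],\qquad F(s)=\int_0^s\frac{dr}{\Psi(r)}.$$
Extend $F$ smoothly to $\mathbb R$ with $F'>0$. By (5) and (6), the generator for the unknown $F(y/\varrho)$, evaluated at $(F(s),q)$, is
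$$\hat f(s,q)=\frac{G(s,\Psi(s)q+sa)+cs}{\Psi(s)}+a\cdot q+\tfrac12\Psi'(s)|q|^2.\tag{10}$$
The corresponding function for $g_\delta$ satisfies $\hat f_\delta\le\hat f-\delta/(\varrho\Psi)$. Below, $N\ge1$ denotes constants independent of $\lambda$.

Let $-M\le s_2<s_1\le M$, and put
$$\Delta=s_1-s_2,\qquad\Psi_i=\Psi(s_i),\qquad\Sigma=\int_{s_2}^{s_1}\frac{\cosh\lambda s}{\cosh\lambda M}\,ds.$$
Then
$$\frac{\Delta}{\cosh\lambda M}\le\Sigma\le\Delta\le2M,\qquad|\Psi_1-\Psi_2|\le\lambda\Sigma,\qquad\Psi'(s_1)-\Psi'(s_2)=-\lambda^2\Sigma.$$
Set $\zeta_1=\Psi_1(q+e)+s_1a$ and $\zeta_2=\Psi_2q+s_2a$. Let $s_*$ be the point of $[s_2,s_1]$ nearest to $0$. Since $G$ is nonincreasing in $s$,
$$\frac{G(s_1,\zeta_1)-\delta/\varrho}{\Psi_1}-\frac{G(s_2,\zeta_2)}{\Psi_2}\le\frac{G(s_*,\zeta_1)-G(s_*,\zeta_2)-\delta/\varrho}{\Psi_1}+G(s_*,\zeta_2)\Big(\frac1{\Psi_1}-\frac1{\Psi_2}\Big).$$
By (A1), the first term on the right is at most
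$$N(1+|q|+|e|)\big(|e|+\lambda\Sigma|q|+\Delta\big).$$

For the second term, we claim that $G(s_*,0)(1/\Psi_1-1/\Psi_2)\le N\lambda\Sigma$. There are three possibilities.

* If $s_*>0$, then $G(s_*,0)\le C$ and the second factor is nonnegative.
* If $s_*<0$, then $G(s_*,0)\ge-C$ and the second factor is nonpositive.
* If $s_*=0$, then $|G(s_*,0)|\le C$.

This proves the claim. Also, (A1) gives $|G(s_*,\zeta_2)-G(s_*,0)|\le N(1+|q|^2)$. So the second term is at most $N\lambda\Sigma(1+|q|^2)$.

Since $|\Psi'|\le\lambda$, the remaining terms of (10) contribute at most
$$N(\Delta+\lambda\Sigma+|e|)-\tfrac12\lambda^2\Sigma|q|^2+\lambda(|q|+|e|)|e|.$$
Adding these bounds gives
$$\hat f_\delta(s_1,q+e)-\hat f(s_2,q)\le\big(N\lambda-\tfrac12\lambda^2\big)\Sigma|q|^2+N(\lambda+|q|)\Delta+N\lambda(1+|q|+|e|)|e|.$$
Take $\lambda=4N$. By Young's inequality and $\Delta/2\le F(s_1)-F(s_2)\le\Delta$, the right side is at most
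$$\big(F(s_1)-F(s_2)\big)(N'-c'|q|^2)+N'(1+|q|+|e|)|e|$$
for some $N',c'>0$. Multiplying the unknown by $e^{\mu t}$ with $\mu=N'+1$ gives (9).

For the last assertion, let $x,x'$ lie in a compact set with $|x-x'|\to0$. In (10), the $(x,y)$-arguments of $g$ change by $o(1)$, and its $z$-argument changes by $o(1)(1+|q|)$. Locally, $|g|\le C(1+|z|^2)$. Conditions (A2) and (A1), the latter with arbitrarily small $\delta$, therefore bound the change in (10) by $o(1)(1+|q|^2)$. ∎

**Proposition 3.1.** *Suppose Hypotheses 2.1, 2.2 and (A) apply. Then the solution of (2) is unique.*

*Proof.* Let $Y^1,Y^2$ be solutions, and take $\Theta$ from Lemma 3.1 with $M=M_0+T$. The process
$$\Delta_s=\Theta\big(s,X_s,Y^1_s-\delta(T-s)\big)-\Theta(s,X_s,Y^2_s)$$
is bounded and vanishes at $T$. Write $d\Delta_s=-A_s\,ds+e_s\cdot dB_s$. By (9) and Young's inequality, $\Delta A\le C|e|^2$ on $\{\Delta>0\}$.

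For $p\ge2C+3$, Itô's formula shows that $(\Delta^+)^p$ is a bounded local submartingale. Hence $\Delta\le0$, that is, $Y^1\le Y^2+\delta T$. Let $\delta\to0$ and exchange the two solutions. ∎

Under the hypotheses of [17], the solution used there satisfies $|Y|\le C(1+|X|)$ by [17, Proposition 2.1]. Its cost therefore coincides with ours.

The next lemma records the form of the theorem on sums that we need.

**Lemma 3.2.** *Suppose Hypothesis 2.1 applies. Let $V_1$ be a subsolution for a continuous generator $g_1$, and $V_2$ a supersolution for a continuous generator $g_2$. Let $\gamma\in(0,1)$, and suppose that*
$$V_1(t,x)-V_2(t,x')-\phi(x-x')-\gamma\ell(x)-\gamma/t\tag{11}$$
*has a maximum at $(t,x,x')$ with $0<t<T$, where $\phi$ is $C^2$ near $x-x'$.*

*Let $p,A$ be the gradient and Hessian of $\phi$ there, and let $\sigma,\sigma'$ be the diffusion coefficients at $x,x'$. Put $z=\sigma^T(p+\gamma D\ell(x))$ and $z'=\sigma'^Tp$. Then*
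$$|z-z'|\le C(\gamma+|x-x'||p|).$$
*Moreover, for any orthogonal $d\times d$ matrices $O=O(u,v)$,*
$$0\le C(\gamma+|x-x'||p|)+\sup_{u,v}\Big\{\tfrac12\operatorname{Tr}\big[(\sigma-\sigma'O)^TA(\sigma-\sigma'O)\big]+g_1(x,V_1,z)-g_2(x',V_2,z')\Big\}.\tag{12}$$
*Here $C$ depends only on $b$ and $\sigma$.*

*Proof.* The first bound follows from Hypothesis 2.1. Apply [5, Theorem 8.3] to $V_1-\gamma\ell$ and $V_2$. For each $\iota>0$, it gives limiting jets with spatial gradient $p$, whose time components differ by $-\gamma/t^2$, and whose matrices satisfy
$$\xi^TX_1\xi-\xi'^TX_2\xi'\le(\xi-\xi')^TA(\xi-\xi')+\iota(|\xi|^2+|\xi'|^2).$$
Sum this inequality over the columns of $\sigma$ and $\sigma'O$. Subtract the two viscosity inequalities, and bound the difference of the two $\sup\inf$ by the supremum of the differences. Since $L\ell$ is bounded, letting $\iota\to0$ gives (12). ∎

**Theorem 3.1.** *Suppose Hypotheses 2.1–2.3 apply. Let $W_1$ be a subsolution and $W_2$ a supersolution of (4), both $O(\varrho)$. Then $W_1\le W_2$ on $(0,T]\times\mathbb R^n$. In case (B), every bounded viscosity solution is uniformly continuous in $x$.*

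*Proof.* **Case (A).** Fix $\delta\in(0,1]$, and choose $M$ with $|W_1|+|W_2|+T+1\le M\varrho$. With $\Theta$ from Lemma 3.1, put
$$V_1=\Theta\big(t,x,W_1-\delta(T-t)\big),\qquad V_2=\Theta(t,x,W_2).$$
These are a bounded subsolution for $g_\delta^\Theta$ and a bounded supersolution for $g^\Theta$, and $V_1\le V_2$ at time $T$.

Suppose $V_1-V_2\ge2m_0>0$ at some point with $t>0$. Take $\phi(\xi)=j|\xi|^2/2$ in (11). For all small $\gamma$ and all $j$, the maximum is attained and is at least $m_0$.

Fix $\gamma$ and let $j\to\infty$. The maximum points stay in a compact subset of $(0,T]\times\mathbb R^{2n}$, and $j|x-x'|^2\to0$ by [5, Lemma 3.1]. Upper semicontinuity and the terminal ordering give $t<T$ for large $j$.

Use (12) with $O=I$, and note that $|z-z'|\le C\gamma+o(1)$. Both assertions of Lemma 3.1 then yield
$$0\le\sup_{u,v}\big\{(-c_0m_0+C\gamma+o(1))(1+|z'|^2)\big\},$$
with $C$ independent of $\gamma$ and $j$. This is false for small $\gamma$ and large $j$. Hence $V_1\le V_2$, and letting $\delta\to0$ gives $W_1\le W_2$.

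**Case (B).** Let $|W_1|,|W_2|\le M$. Let $\omega_R$ be a continuous modulus for $g$ in $(x,z)$ on $\{|y|\le M,\ |z|\le R\}$. Fix $\varepsilon>0$, and put
$$\varphi(r)=\eta\log(1+r/\rho).$$
This function satisfies
$$\varphi''=-(\varphi')^2/\eta,\qquad r\varphi'\le\eta,\qquad\varphi'\le\eta/\rho.\tag{13}$$

We choose $\eta$ first, then $\rho$, then $\gamma\le\eta$. We require $|h(x)-h(x')|\le\varepsilon$ for $|x-x'|\le\eta$. Step 1 imposes further smallness conditions on $\eta$, independent of $\rho$ and $\gamma$. We then take $\rho$ so small that $\varphi(\eta)>2M$. We claim that
$$W_1(t,x)-W_2(t,x')\le\varepsilon+\varphi(|x-x'|)\qquad\text{for }t>0.\tag{14}$$
This implies both assertions of the theorem.

Suppose (14) fails. For all small $\gamma$, the function (11) with $V_i=W_i$ and $\phi=\varphi(|\cdot|)$ has a maximum larger than $\varepsilon$. At each maximum point, $|x-x'|\le\eta$ and $W_1(t,x)-W_2(t,x')>\varepsilon$, so $t<T$. Write $y=W_2(t,x')$. Since $\theta=-1$,
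$$g(x,W_1,z)-g(x',W_2,z')\le-\varepsilon+g(x,y,z)-g(x',y,z').\tag{15}$$

**Step 1.** Suppose some maximum point has $r:=|x-x'|>0$. With $e=(x-x')/r$, we have
$$p=\varphi'e,\qquad A=\varphi''ee^T+(\varphi'/r)(I-ee^T).$$
Fix $(u,v)$. If $\sigma\ne0$, let $w$ be the unit vector in the direction of $\sigma^T(\sigma\sigma^T)^{-1}e$. By (B), $\sigma w=se$ for some $s\ge\sqrt{\kappa_0}\,|\sigma|$. For the reflection $O=I-2ww^T$,
$$E:=\sigma-\sigma'O=(\sigma-\sigma')O+2s\,ew^T.$$
If $\sigma=0$, take $O=I$ and $s=0$. In both cases,
$$|(I-ee^T)E|\le Cr,\qquad|E^Te|^2\ge2s^2-Cr^2.$$
Put $\Lambda=|\sigma|\varphi'(r)$. Then (13) gives
$$\tfrac12\operatorname{Tr}(E^TAE)\le-\frac{\kappa_0}{\eta}\Lambda^2+C\eta.$$
By (12) and (15),
$$\varepsilon\le C\eta+\sup_{u,v}\Big\{-\frac{\kappa_0}{\eta}\Lambda^2+g(x,y,z)-g(x',y,z')\Big\}.$$

We have $|z|\le\Lambda+C\eta$ and $|z-z'|\le C\eta$. So $|z|,|z'|\le\Lambda+1$ for small $\eta$.

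* If $\Lambda\ge1$, the difference of generators is at most $10C_M\Lambda^2$. The expression in braces is then nonpositive, provided $\eta\le\kappa_0/(10C_M)$.
* If $\Lambda<1$, the expression in braces is at most $\omega_2(C\eta)$.

Thus $\varepsilon\le C\eta+\omega_2(C\eta)$, with $C$ independent of $\eta,\rho,\gamma$. This is false for small $\eta$.

**Step 2.** Suppose all maximum points have $x=x'$. Replace $\phi$ by
$$\phi_j(\xi)=\varphi\big((j^{-2}+|\xi|^2)^{1/2}\big),$$
which converges to $\phi$ uniformly. The new maximum points accumulate only at old ones, so $|x_j-x_j'|\to0$. For large $j$, the maximum still exceeds $\varepsilon$, so $t_j<T$ and (15) holds.

Now $|p|\le\eta/\rho$ and
$$A\le(\eta/\rho)\big(j^{-2}+|x_j-x_j'|^2\big)^{-1/2}I.$$
With $O=I$, the trace in (12) is at most $C(\eta/\rho)|x_j-x_j'|$. Furthermore, $|z|,|z'|\le R:=\|\sigma\|_\infty(1+\eta/\rho)$.

Letting $j\to\infty$ gives $\varepsilon\le C\gamma+\omega_R(C\gamma)$. Since $R$ does not depend on $\gamma$, this is false for small $\gamma$. Hence (14) holds. ∎

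### 3.2. Identification of the value function and DPP

To make $t=0$ an interior time, we extend all coefficients to $[-1,T]$ by freezing them at $t=0$. The hypotheses, (7), (8) and Theorem 3.1 hold on this interval as well. The next result uses neither uniqueness nor stability for (2).

**Proposition 3.2.** *Suppose Hypotheses 2.1–2.3 apply. There are a subsolution $\overline W$ and a supersolution $\underline W$ of (4) on $[-1,T]\times\mathbb R^n$, both $O(\varrho)$, with the following property. For every cost function and every $(t,x)\in[0,T]\times\mathbb R^n$,*
$$\underline W(t,x)\le W(t,x)\le\overline W(t,x)\quad\text{a.s.}$$

*Proof.* **Step 1. Exponential transformation.** Put
$$\lambda=2K_{M_0+1}+2,\quad p_\pm=e^{\pm\lambda M_0},\quad p^*=e^{\lambda(M_0+1)},\quad\mathcal I=[p_-,p^*].$$
Let $\hat g,\hat h$ be the data transformed by $\Theta=e^{\lambda y/\varrho}$. For $p=e^{\lambda s}\in\mathcal I$, (5) and (8) give
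$$\hat g(p,\lambda pq)=\lambda p\big(f(s,q)-\tfrac\lambda2|q|^2\big)\le\lambda p\big(f(s,0)+1-|q|^2\big).$$
Hence $\hat g\to-\infty$ as $|z|\to\infty$, uniformly for $p\in\mathcal I$ and bounded $x$. By (7),
$$\hat g(p^*,0)\le-1,\qquad\hat g(p_-,0)\ge0,\qquad p_-\le\hat h\le p_+.$$

**Step 2. Lipschitzian games.** Let $k\ge1$. On $\{|x|\le k,\ p\in\mathcal I\}$, the function $\hat g\vee(-k)$ is bounded and uniformly continuous. Extend it by projection in $(x,p)$, mollify in $(x,p,z)$, and add a small constant. This gives a bounded continuous $G_k$, uniformly Lipschitzian in $(x,p,z)$, such that on that set
$$\hat g\vee(-k)\le G_k\le\hat g\vee(-k)+1/k.$$

Choose a smooth $\chi:\mathbb R^n\to[0,1]$ equal to $0$ for $|x|\le1$ and to $1$ for $|x|\ge2$. Choose a Lipschitzian $\pi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,p_+]$ and to $0$ on $[p^*,\infty)$. Put
$$l_k(x)=p_-+(p_+-p_-)\chi(x/k),$$
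$$g_k=\big(1-\chi(2x/k)\big)G_k+\chi(2x/k)\,N_k\,\pi(p).$$
Here the constant $N_k$ exceeds both $\sup|Ll_k|$ and the supremum of $\hat g$ over $\{|x|\le2k,\ p\in\mathcal I\}$.

The function $\hat h\vee l_k$ is constant outside a compact set. So there is a Lipschitzian $h_k$ with
$$\hat h\vee l_k\le h_k\le\hat h\vee l_k+1/k.$$
The pair $(g_k,h_k)$ satisfies the assumptions of Proposition 2.1. It converges to $(\hat g,\hat h)$ locally uniformly for $p\in\mathcal I$.

**Step 3. Domination of every cost.** Fix $(t,x,u,v)$, and let $(P^k,Z^k)$ solve the BSDE with data $(g_k,h_k)$. We have
$$g_k(p^*,0)\le0,\qquad Ll_k+g_k(l_k,\sigma^TDl_k)\ge0,\qquad l_k\le h_k\le p^*.$$
For $|x|\le k$, the middle inequality holds because $l_k=p_-$ there and its derivatives vanish. For $|x|\ge k$, it holds by the choice of $N_k$. The comparison theorem for Lipschitzian BSDEs gives
$$l_k(X)\le P^k\le p^*.\tag{16}$$

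Let $(P,\hat Z)$ be the transform of *any* solution of (2). By Proposition 2.3, $p_-\le P\le p_+$. On $\{P>P^k\}$, (16) gives $l_k(X)<p_+$, and hence $|X|<2k$. Since $\hat g\le g_k$ for $|x|\le2k$ and $p\in[p_-,p_+]$, on this event we have
$$\hat g(P,\hat Z)-g_k(P^k,Z^k)\le C_k\big(P-P^k+|\hat Z-Z^k|\big).$$
Consequently, $e^{Cs}\big((P_s-P^k_s)^+\big)^2$ is a bounded local submartingale for large $C$. It vanishes at $T$, so $P\le P^k$.

Let $w_k$ be the lower value for $(g_k,h_k)$. Taking essential suprema and infima gives
$$e^{\lambda W(t,x)/\varrho(x)}\le w_k(t,x)\quad\text{a.s.}\tag{17}$$
Apply Proposition 2.1 and (16) also to the game on $[-1,T]$. By the uniqueness in Proposition 2.1, this extends $w_k$ to an $\mathcal I$-valued viscosity solution on $[-1,T]\times\mathbb R^n$.

**Step 4. Passage to the limit.** Let
$$\bar w(t,x)=\limsup_{k\to\infty,\ (t',x')\to(t,x)}w_k(t',x').$$
By the stability of relaxed limits [5, Section 6], $\bar w$ satisfies the subsolution inequality for $\hat g$ on $(-1,T)\times\mathbb R^n$.

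To check the terminal inequality, fix $x_0$ and $\varepsilon>0$. On $[T-1,T]\times\{|x-x_0|\le1\}$, put
$$\psi=\hat h(x_0)+2\varepsilon+A_1|x-x_0|^2+A_2(T-t).$$
Choose $A_1\ge p^*$ so large that $\hat h+\varepsilon\le\psi(T,\cdot)$. For large $k$, on this cylinder, we have $h_k\le\hat h+\varepsilon$ and $g_k\le N$ for $p\in\mathcal I$, with $N$ independent of $k$. Choose $A_2\ge p^*$ with $A_2>N+\sup|L\psi|$.

Then $w_k\le\psi$ on the whole boundary of the cylinder. The subsolution inequality rules out an interior maximum of $w_k-\psi$. Hence $w_k\le\psi$, and $\bar w(T,x_0)\le\hat h(x_0)+2\varepsilon$.

Thus $\overline W=\lambda^{-1}\varrho\log\bar w$ is an $O(\varrho)$ subsolution, and $W\le\overline W$ by (17). The conditions (7) and (8) are symmetric under a change of sign. So the same construction, with $\Theta=-e^{-\lambda y/\varrho}$ and all inequalities reversed, gives $\underline W$. ∎

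We now state the main results.

**Theorem 3.2.** *Suppose Hypotheses 2.1–2.3 apply. Then $W$ is deterministic, continuous and independent of the choice of cost function. It is the unique $O(\varrho)$ viscosity solution of (4). The same holds for $U$ with $H^+$. Moreover, $W\le U$, with equality if $H^-=H^+$.*

*Proof.* Theorem 3.1 on $[-1,T]$ gives $\overline W\le\underline W$ on $[0,T]\times\mathbb R^n$. By Proposition 3.2, $W=\overline W=\underline W$ there, for every cost function. This function is both a subsolution and a supersolution, and in particular it is continuous.

Uniqueness follows from Theorem 3.1 and continuity at $t=0$. Finally, since $H^-\le H^+$, the function $U$ is a supersolution of (4), so $W\le U$. If $H^-=H^+$, the two equations coincide. ∎

**Theorem 3.3.** *Suppose Hypotheses 2.1–2.3 apply, and let $0\le t<t'\le T$. Then*
$$W(t,x)=\operatorname*{ess\,inf}_{\beta\in\mathcal B_{t,t'}}\operatorname*{ess\,sup}_{u\in\mathcal U_{t,t'}}\mathcal G^{t,x;u,\beta(u)}_{t,t'}\big[W(t',X_{t'})\big].$$
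*Here $\mathcal G^{t,x;u,v}_{t,t'}[\xi]$ is the value at time $t$ of any chosen solution of the BSDE on $[t,t']$ with generator $g$ and terminal value $\xi$.*

*Proof.* The function $W(t',\cdot)$ is continuous and $O(\varrho)$. In case (B), it is uniformly continuous by Theorem 3.1. So Theorem 3.2 applies with horizon $t'$ and terminal function $W(t',\cdot)$. It identifies the right side with the unique $O(\varrho)$ viscosity solution of that problem. The restriction of $W$ to $[0,t']$ is such a solution. ∎

## 4. Improved uniqueness class

For linear growth in $z$, uniqueness holds in the larger class $\Gamma$. We use the reference function of Barles, Buckdahn and Pardoux [1], but only to obtain a growth bound.

**Theorem 4.1.** *Suppose Hypotheses 2.1–2.3 and (3) apply. Then $W$ is the unique viscosity solution of (4) in $\Gamma$.*

*Proof.* By Theorem 3.2, it suffices to show that any solution $V\in\Gamma$ is $O(\varrho)$. Let $\Upsilon$ be its exponent. By (3) and (7), $g(y,z)\le C_1(\varrho+|z|)$ for $y\ge0$. Put
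$$\mathcal M\phi=\sup_{u,v}\big(L\phi+C_1|\sigma^TD\phi|\big),\qquad\psi=(1+\ell/2)^2.$$
Then $|L\psi|+|\sigma^TD\psi|^2\le C\psi$ and $\mathcal M\varrho\le C\varrho$.

Hence there is $\lambda>0$ such that, for any $t_1\in(0,T]$, the function $\nu=\exp\{(\Upsilon+\lambda(t_1-t))\psi\}$ satisfies
$$\partial_t\nu+\mathcal M\nu<0\quad\text{on }[t_0,t_1]\times\mathbb R^n,\qquad t_0=(t_1-\Upsilon/\lambda)^+.$$
Suppose $V(t_1,\cdot)\le M_1\varrho$ with $M_1\ge1$. For a sufficiently large $k$ and every $\varepsilon>0$, the function
$$\phi=M_1e^{k(t_1-t)}\varrho+\varepsilon\nu+\frac{\varepsilon}{t-t_0}$$
satisfies $\partial_t\phi+\mathcal M\phi+C_1\varrho<0$.

If $V-\phi$ were positive somewhere, then, since $V=o(\nu)$, it would attain a positive maximum with $t_0<t<t_1$. At that point $V>0$, and the subsolution inequality gives $\partial_t\phi+\mathcal M\phi+C_1\varrho\ge0$. This is a contradiction.

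Letting $\varepsilon\to0$ and using continuity, we obtain $V\le M_1e^{kT}\varrho$ on $[t_0,t_1]$. Starting from $t_1=T$, finitely many steps cover $[0,T]$. The lower bound is symmetric. ∎

By Remark 2.1, Theorems 3.2, 3.3 and 4.1 contain the DPP and the existence and uniqueness theorems of [17], and extend the latter two to generators depending on $z$.

## 5. Examples

The first two examples use the function
$$N_{R,k}(\zeta)=\min\big\{Rk|\zeta|,\ R(R-2|\zeta|)^+\big\},\qquad R,k\ge0.$$
It takes values in $[0,R^2]$ and is Lipschitzian with constant $R\max(k,2)$. It vanishes at $\zeta=0$ and for $|\zeta|\ge R/2$. Moreover,
$$N_{R,k}(\zeta)\ge\min\{Rk|\zeta|,\ R^2/2\}\qquad\text{for }|\zeta|\le R/4.\tag{18}$$

**Example 5.1 (a unique value with a nonunique cost).** Let $\kappa:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Choose $R_1\ge2$ and $R_{j+1}\ge4R_j$ such that $k_j:=\kappa(R_j/2)\ge2^{j+1}$. With $d=1$, put
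$$g(z)=\sum_{j\ge1}N_{R_j,k_j}(z-R_j).$$
The terms have disjoint supports. Hence $0\le g(z)\le4z^2$ and
$$|g(z)-g(z')|\le2(|z|+|z'|)\,\kappa(|z|+|z'|)\,|z-z'|.$$

Let $t_0=0$ and $t_j=\sum_{i\le j}R_i^{-2}$, so that $t_\infty<1$. Let $R(t)=R_j$ on $[t_{j-1},t_j)$. The martingale $\int_0^tR\,dB$ has infinite quadratic variation at $t_\infty$. It therefore leaves $(-1,1)$ at a time $\tau<t_\infty$ a.s.

Let $Y$ be this martingale stopped at $\tau$, and put $\xi=Y_\tau\in\{-1,1\}$. Since $g(R_j)=g(0)=0$, the process $Y$ solves the BSDE with data $(g,\xi)$, and $Y_0=0$.

Next, let $\eta$ solve $\dot\eta=32R_j^2k_j^{-2}\eta$ on $[t_{j-1},t_j)$. Since $\sum_jk_j^{-2}<\infty$, we can take $\eta_0>0$ so small that $\eta\le1/16$ throughout. Put
$$Y'_t=Y_t+\eta_{t\wedge\tau}(1-Y_t^4).$$
This process is bounded and equals $\xi$ after $\tau$. Before $\tau$, on the $j$th interval, $dY'=\mu\,dt+Z'dB$, where
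$$Z'=R_j(1-4\eta Y^3),\qquad\mu=\dot\eta(1-Y^4)-6\eta R_j^2Y^2.$$
By (18), $g(Z')\ge R_j^2\min\{4k_j\eta|Y|^3,\ 1/2\}$. There are two cases.

* If $|Y|\ge2/k_j$, then $g(Z')\ge6\eta R_j^2Y^2$.
* If $|Y|<2/k_j$, then $\dot\eta(1-Y^4)\ge30\eta R_j^2k_j^{-2}\ge6\eta R_j^2Y^2$.

In both cases $A:=\mu+g(Z')\in[0,2R_j^2]$, while $Z'\ge3R_j/4$. So $Y'$ solves the BSDE with generator
$$g(z)-\mathbf 1_{\{t<\tau\}}A_t\,z^2/(Z'_t)^2.$$
This generator has quadratic growth and is at most $g$. By Proposition 2.2(a), the maximal solution for $(g,\xi)$ starts at a value of at least $\eta_0>0$. It therefore differs from $Y$.

This BSDE arises in a game. Take $n=1$, $T=2$, $\sigma=0$, $b=u$, $\mathbb U=[-1,1]$, $\mathbb V$ a singleton, and $h(x)=(-1)\vee(x\wedge1)$. Starting from $(0,0)$, the control $u=\xi\mathbf 1_{(1,2]}$ gives $h(X_T)=\xi$.

Hence Proposition 3.1 fails once the bound in (A1) is weakened by any such factor $\kappa$. Condition (B) holds, however. By Theorem 3.2, every cost function gives the same value, $W(t,x)=h(x+T-t)$.

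**Example 5.2 (two bounded viscosity solutions).** Fix $\varepsilon\in(0,1]$. Take
$$T=1,\quad n=d=2,\quad x=(r,w),\quad\mathbb U=\mathbb V=\{0,1\},\quad b=0,\quad\sigma=uv\,rI,$$
and $h(x)=(-1)\vee(w\wedge1)$.

Choose an even integer $p$ with $\varepsilon(p-2)\ge2$. Then choose $r_0\ge6+p^p$ with $pr_0^{-\varepsilon}\le1/2$, and put $a_0=1/(12+4p^2)$. Define
$$S=(1-t-r_0/r)^+\mathbf 1_{\{r>0\}},\qquad E=(1-w^p)^+,\qquad\Phi=a_0S^3E,\qquad c_*=3a_0S^2E.$$
Note that $c_*=-\partial_t\Phi$. Write $N_r=N_{r^+,(r^+)^\varepsilon}$ and $e_2=(0,1)$, and let
$$g=\begin{cases}0,&u=0,\\ c_*(t,x),&(u,v)=(1,0),\\ N_r(z-re_2),&(u,v)=(1,1).\end{cases}$$

Hypotheses 2.1, 2.2 and (A2) hold with $m=0$, and
$$|g(z)-g(z')|\le C(1+|z|+|z'|)^{1+\varepsilon}|z-z'|.$$
All of (B) also holds, except the boundedness of $\sigma$. Equation (4) reads
$$\partial_tV+\max\Big\{0,\ \min\big\{c_*,\ \tfrac12r^2\Delta V+N_r(rDV-re_2)\big\}\Big\}=0.$$

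We show that both $h$ and $h+\Phi$ are viscosity solutions. They agree at $t=1$. On $\{|w|\ge1\}$, the Hamiltonian vanishes identically and both functions are constant in $t$, so the viscosity inequalities hold there. On $\{|w|<1\}$, both functions are $C^{1,2}$. There $h$ solves the equation, and so does $h+\Phi$ wherever $S=0$.

It remains to prove that
$$\tfrac12r^2\Delta\Phi+N_r(rD\Phi)\ge c_*\qquad\text{when }S>0,\ |w|<1.$$
In this region $r>r_0$, and
$$\tfrac12r^2\Phi_{rr}\ge-3a_0S^2E,\qquad\Phi_{ww}\ge-a_0p^2S^3w^{p-2}.$$
So it suffices to show that
$$N_r(rD\Phi)\ge Q:=6a_0S^2E+\tfrac12a_0p^2r^2S^3w^{p-2}.$$
The choice of $a_0$ gives $|D\Phi|\le1/4$ and $Q\le r^2/2$. By (18), we need only $r^{2+\varepsilon}|D\Phi|\ge Q$. We have
$$r^{2+\varepsilon}|D\Phi|\ge\tfrac12r^{2+\varepsilon}\big(|\Phi_r|+|\Phi_w|\big)\ge a_0r_0S^2E+\tfrac12a_0p\,r^{2+\varepsilon}S^3|w|^{p-1}.$$

* If $|w|\ge pr^{-\varepsilon}$, the two terms on the right dominate the two terms of $Q$.
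* Otherwise, $E\ge1/2$ and $r^2w^{p-2}\le p^{p-2}$. Then $Q\le a_0(6+p^p)S^2E\le a_0r_0S^2E$.

Thus (4) has two distinct bounded continuous solutions. For Theorem 3.2, the first power of $1+|z|+|z'|$ in (A1) cannot be replaced by a larger one, and the boundedness of $\sigma$ cannot be removed from (B).

**Example 5.3 (the constant $\delta$ cannot be weighted).** Take $n=d=m=1$, $b=0$, $\sigma=x$, $h=0$ and $g=\sqrt{|xz|}$. Hypotheses 2.1, 2.2, (A2) and (3) hold. For every $\delta>0$,
$$|g(z)-g(z')|\le\delta\varrho(x)+\frac{|z-z'|}{4\delta}.$$
Both $0$ and $|x|(T-t)^2/4$ solve (4). This is a direct computation for $x\ne0$. At $x=0$, the Hamiltonian vanishes and both functions are constant in $t$. Hence $\delta$ cannot be replaced by $\delta\varrho(x)$ in (A1).

## 6. Conclusion

Under (A) or (B), the value of a recursive SDG with a $Z$-dependent generator satisfies the DPP and is the unique $O(\varrho)$ viscosity solution of the HJBI equation. Under (B), this holds even when the cost BSDE has several solutions.

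We have not determined whether the isotropy condition $\sigma\sigma^T\ge\kappa_0|\sigma|^2I$ can be dropped from (B) when $n\ge2$. The proof of Proposition 3.2 does not use it, so the missing step would be the comparison theorem.
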